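# Completely monotonic powers of the auxiliary Dagum functions: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

Berg, Mateu and Porcu deduced the permissibility of Dagum correlation functions from the complete monotonicity of powers of
$$f_{\alpha,\beta}(x)=\frac1{x^\alpha(1+x^\beta)},\qquad x>0,\ \alpha\ge0.$$
For $1<\beta<2$, we show how far their condition on $\alpha$ can be relaxed. Some positive power of $f_{\alpha,\beta}$ is completely monotonic if and only if $\alpha>m(\beta)$, where $m(\beta)$ is defined by an elementary trigonometric inequality. More precisely, for every $\lambda>0$, the least $a$ for which $x^{-a}(1+x^\beta)^{-\lambda}$ is completely monotonic lies between $m(\beta)\lambda$ and $m(\beta)\lambda+K$, with an absolute constant $K$. For fixed $\beta$, we expand this threshold as $\lambda\to\infty$ and prove that it has infinitely many corners.

## 1. Introduction

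By a theorem of Schoenberg ([12]), the continuous isotropic correlation functions that are valid in all dimensions are the normalized completely monotonic functions of the squared distance. For a parametric model, permissibility is therefore a question about the sign of an inverse Laplace transform. The question is delicate when that transform oscillates.

This happens for the Dagum function $\rho(\beta,\gamma)(x)=1-(x^\beta/(1+x^\beta))^\gamma$ when $1<\beta<2$. Berg, Mateu and Porcu [2] observed that its derivative is a multiple of a power of $f_{\alpha,\beta}$, for a suitable $\alpha$. They found the least value $l(\beta)$ of $\alpha$ for which *all* positive powers of $f_{\alpha,\beta}$ belong to the class $\mathcal C$ of completely monotonic functions, and their main theorem rests on this result. To see how much it can be improved, we consider
$$g_{a,\beta,\lambda}(x)=\frac1{x^a(1+x^\beta)^\lambda},\qquad c(\beta,\lambda)=\inf\{a\ge0\mid g_{a,\beta,\lambda}\in\mathcal C\},\qquad\lambda>0. \tag{1.1}$$
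In this notation, formula (4.13) of [2] says that $c(\beta,\lambda)\le\lambda l(\beta)$, and the function $c(\beta)$ of [2] is $c(\beta,1)$.

The case $\beta=2$ is classical and goes back to Askey and Pollard [1]. One has $c(2,\lambda)=\lambda$ for $\lambda\ge1$; see Fields and Ismail [5] and Moak [8]. For $1<\beta<2$ and $\lambda=1$, the problem concerns real zeros of Mittag-Leffler functions, studied in [10, 11]. For general $\lambda$, the closest work is that of Wang [14], whose Corollary 1.4 gives
$$c(\beta)\le c(\beta,\lambda)\le\beta\lambda/2,\qquad\lambda\ge1. \tag{1.2}$$
The range between these bounds, whose width is unbounded in $\lambda$, is left open in [14], Remark 1.3.

Our main result, Theorem 1, reduces it to a strip of bounded width. Let $m(\beta)$ be the least $\alpha\ge0$ such that
$$\arccos(\cos^\alpha\theta)+\arccos(\cos^{\alpha+\beta}\theta)\ge\beta\theta,\qquad0<\theta<\pi/2. \tag{1.3}$$
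Then, with an absolute constant $K$ which we do not evaluate,
$$m(\beta)\lambda<c(\beta,\lambda)\le m(\beta)\lambda+K,\qquad1<\beta<2,\ \lambda>0.$$
Theorem 2 describes $c(\beta,\lambda)$ for fixed $\beta\in\,]1,2[$ and large $\lambda$, with error $O(\lambda^{-2})$. In contrast with the straight line found for $\beta=2$, the graph eventually consists of infinitely many analytic arcs meeting at corners. Theorem 3 confirms the inequality $c(\beta)<l(\beta)$ suggested in [2]. It also shows that, for each fixed $\lambda$, the bound $\lambda l(\beta)$ is asymptotically exact as $\beta\to1$.

Condition (1.3) expresses the inequality $|f(x+iy)|\le f(x)$, which every Laplace transform of a positive measure satisfies. The idea that a modulus condition governs the positivity of high powers is known for polynomials, as is its proof by saddle points. See De Angelis [4], Bergweiler and Eremenko [3], Michelen and Sahasrabudhe [7], and the related work of Handelman [6]. Completely monotonic inverse powers of polynomials in several variables are studied by Scott and Sokal [13]. Here we work exactly at the critical parameter, where the strict modulus inequality fails, and Theorem 1 requires estimates that are uniform in all parameters.

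Section 2 collects the facts we need, and Section 3 studies $m$. The main theorem is proved in Section 4, and large exponents are treated in Section 5. Section 6 compares the results with those of [2].

## 2. Complete monotonicity and the Prabhakar function

Throughout, $1<\beta<2$ and $\varepsilon=\beta-1$. By Bernstein's theorem ([15]), $\mathcal C$ consists of the Laplace transforms of positive measures on $[0,\infty[$. It contains $x^{-a}$ for $a\ge0$ and is stable under products and pointwise limits. Hence
$$g_{a,\beta,\lambda}\in\mathcal C\iff a\ge c(\beta,\lambda). \tag{2.1}$$

The function $g=g_{a,\beta,\lambda}$ is holomorphic in the sector $|\arg z|<\pi/\beta$. Let $\Gamma$ be a path in this sector from $\infty e^{-i\omega}$ to $\infty e^{i\omega}$, where $\pi/2<\omega<\pi/\beta$, and put $\mu=a+\beta\lambda$. Then $g$ is the Laplace transform of
$$u(t)=\frac1{2\pi i}\int_\Gamma e^{tz}g(z)\,dz=t^{\mu-1}E^\lambda_{\beta,\mu}(-t^\beta),\qquad E^\lambda_{\beta,\mu}(z)=\sum_{n\ge0}\frac{(\lambda)_nz^n}{n!\,\Gamma(\mu+\beta n)}. \tag{2.2}$$
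Here $E^\lambda_{\beta,\mu}$ is the Prabhakar, or three-parameter Mittag-Leffler, function. Thus $g\in\mathcal C$ if and only if $u\ge0$ on $]0,\infty[$. If $\mu>1$, the path may be replaced by any vertical line $\Re z=x>0$.

We use the following facts from [2], Section 4, in particular Theorems 7 and 8. Let $\psi_\beta$ be the continuous function with Laplace transform $1/(x(1+x^\beta))$. Then $\psi_\beta(0)=0$, and $\psi_\beta(t)\to1-e^{-t}$ uniformly as $\beta\to1$. The function $-(\log f_{\alpha,\beta})'$ is the Laplace transform of $\alpha+\beta-\beta\psi_\beta$, and
$$l(\beta)=\beta\Big(\max_{t\ge0}\psi_\beta(t)-1\Big)>0. \tag{2.3}$$

## 3. The function $m$

For $0<\theta<\pi/2$ and $r\ge0$, we write
$$s=\tan\theta,\qquad L=-\log\cos\theta,\qquad\theta_r=\arccos(\cos^r\theta),\qquad T_r=\tan\theta_r=\sqrt{(1+s^2)^r-1}.$$
Then $d\theta_r/d\theta=rT_1/T_r$ for $r>0$. Also $\theta_r=A(rL)$, where $A(y)=\arccos e^{-y}$. Since $A'(y)=(e^{2y}-1)^{-1/2}$, the function $A$ is concave and $A(y)\le\sqrt{2y}$.

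**Definition 1.** *Let $G_\alpha(\theta)=\theta_\alpha+\theta_{\alpha+\beta}-\beta\theta$. We denote by $m(\beta)$ the least $\alpha\ge0$ such that $G_\alpha\ge0$ on $]0,\pi/2[$.*

Since $G_\alpha$ is continuous and increasing in $\alpha$, the least value exists as soon as one $\alpha$ qualifies.

**Lemma 1.** *We have $\frac27(\beta-1)^2<m(\beta)\le(\beta-1)^2$.*

**Proof.** For $0<r\le1$ we have $T_r^2\le rs^2$, so $\theta_r\ge\sqrt r\,\theta$. Together with $\theta_{\alpha+\beta}\ge\theta$, this gives $G_\alpha\ge0$ for $\alpha=\varepsilon^2$.

Now let $\alpha=\frac27\varepsilon^2$. The properties of $A$ give
$$G_\alpha(\theta)\le\sqrt{2\alpha L}+(\alpha+\varepsilon)L\cot\theta-\varepsilon\theta\le\varepsilon\Big(\sqrt{4L/7}+\tfrac97L\cot\theta-\theta\Big).$$
For $L=2$ we have $\cot\theta=(e^4-1)^{-1/2}<0.137$ and $\theta\ge\pi/2-\cot\theta>1.433$. The last bracket is then less than $1.07+0.353-1.433<0$. $\square$

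From now on we put
$$p=m(\beta),\qquad q=p+\beta,\qquad G=G_p,\qquad f=f_{p,\beta},\qquad h=\log f.$$
Note that $0<p<1<q$.

**Lemma 2.** *The function $G$ has exactly one zero $\theta_*$ in $]0,\pi/2[$, and $G''(\theta_*)>0$.*

**Proof.** The function $G_\alpha(\theta)/\theta$ extends continuously to $\alpha>0$, $0\le\theta\le\pi/2$. At $\theta=\pi/2$ it equals $2-\beta>0$. At $\theta=0$ it equals $\sqrt\alpha+\sqrt{\alpha+\beta}-\beta$, which is positive for $\alpha>\varepsilon^2/4$, hence for $\alpha=p$. If $G$ had no zero in $]0,\pi/2[$, then $p$ would not be minimal.

We next show that $G''$ has at most one zero. Put $N_r=\partial_L\log T_r=r/(1-e^{-2rL})$, which increases strictly with $r$. From
$$G'(\theta)=pT_1/T_p+qT_1/T_q-\beta \tag{3.1}$$
we see that $G''$ has the sign of $S-q/p$, where
$$S=\frac{T_q(N_1-N_p)}{T_p(N_q-N_1)}.$$
With $W_r=N_r^2-\partial_LN_r=3N_r^2-2rN_r$, we have
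$$\partial_L\log S=\frac{W_q-W_1}{N_q-N_1}-\frac{W_1-W_p}{N_1-N_p}.$$
So $S$ is strictly increasing if, for fixed $L$, $W_r$ is a strictly convex function of $N_r$.

Let $y=2rL$ and $k(y)=y/(1-e^{-y})$. Then $N_r=k/(2L)$ and $W_r=(3k^2-2yk)/(4L^2)$. The required convexity follows from
$$kk''>k'^2(2-3k'),\qquad y>0, \tag{3.2}$$
which we now prove. We have $k\ge1$ and
$$k''(y)=\frac{(y/2)\coth(y/2)-1}{2\sinh^2(y/2)}>0,$$
so $k'\ge k'(0)=1/2$. The right-hand side of (3.2) is therefore at most $1/8$. The partial fraction expansion of $\coth$ gives, with $\omega_j=y^2/(2\pi j)^2$,
$$k''(y)=\sum_{j\ge1}\frac{1-3\omega_j}{\pi^2j^2(1+\omega_j)^3}\ge\sum_{j\ge1}\frac{1-6\omega_j}{\pi^2j^2}=\frac16-\frac{y^2}{60}.$$
This exceeds $1/8$ for $y\le3/2$, which proves (3.2) in that range. For $y\ge3/2$ we get $k'\ge1/2+3/16>2/3$, so the right-hand side of (3.2) is negative.

Finally, every zero $\theta_*$ of $G\ge0$ is also a zero of $G'$. Since $G(0)=0$, two applications of Rolle's theorem give a zero of $G''$ in $]0,\theta_*[$. Hence $G''(\theta_*)\ne0$, and so $G''(\theta_*)>0$. Two zeros of $G$ would produce a further zero of $G''$ between them, which is impossible. $\square$

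To relate $G$ to $f$, let $x>0$ and $v=x^\beta/(1+x^\beta)$, and put
$$\phi_v(s)=\frac{f(x(1+is))}{f(x)}=\frac1{(1-v)(1+is)^p+v(1+is)^q}. \tag{3.3}$$
Using $(1+is)^r=e^{ir\theta}/\cos\theta_r$ and completing the square, we find
$$|\phi_v(s)|^{-2}=1+\Delta^2+2v(1-v)\frac{\cos\beta\theta-\cos(\theta_p+\theta_q)}{\cos\theta_p\cos\theta_q},\qquad\Delta=vT_q-(1-v)T_p. \tag{3.4}$$
Both $\beta\theta$ and $\theta_p+\theta_q$ lie in $]0,\pi[$, so the last term is $G(\theta)$ times a smooth positive function. Thus $|\phi_v(s)|\le1$, and for $s>0$ equality holds exactly when $\theta=\theta_*$ and $\Delta=0$. With $T_p,T_q$ evaluated at $\theta_*$, this point is given by
$$v_*=\frac{T_p}{T_p+T_q},\qquad x_*=\Big(\frac{T_p}{T_q}\Big)^{1/\beta},\qquad y_*=x_*\tan\theta_*,\qquad z_*=x_*+iy_*.$$
We also put $L_*=-\log\cos\theta_*$ and $\tau_*=-h'(x_*)$.

**Lemma 3.** *The following statements hold:*

(i) *for $x,y>0$, the function $h(x)-\Re h(x+iy)$ is non-negative and vanishes only at $(x_*,y_*)$, where its Hessian is positive definite;*

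(ii) *$h'(z_*)=-\tau_*$, $\Re h''(z_*)>0$, $h''(x_*)>|h''(z_*)|$ and*
$$\kappa:=\Re\frac1{h''(z_*)}-\frac1{h''(x_*)}>0;$$

(iii) *$\Phi:=\tau_*y_*+\Im h(z_*)>0$.*

**Proof.** Since $(\Delta,\theta)$ are local coordinates, (i) follows from (3.4) and Lemma 2. The gradient vanishes at $(x_*,y_*)$, which means that $h'(z_*)=h'(x_*)$. The Hessian there has $yy$-entry $\Re h''(z_*)$ and determinant $h''(x_*)\Re h''(z_*)-|h''(z_*)|^2$. Both are positive, and (ii) follows.

For (iii), take $\theta=\theta_*$ and $v=v_*$, and write $Y=\tau_*y_*=((1-v)p+vq)\tan\theta$. By (3.1), $p\cot\theta_p+q\cot\theta_q=\beta\cot\theta$. Hence
$$Y=\frac\beta{\cot\theta_p+\cot\theta_q},\qquad p=Y(\cot\theta-\cot\theta_q).$$
As $\theta_p+\theta_q=\beta\theta$, we also have
$$1/\phi_v(s)=e^{i(p\theta+\theta_p)}\big[(1-v)(1-iT_p)+v(1+iT_q)\big]=e^{i(p\theta+\theta_p)}.$$
Since $0<\arg(1+z_*^\beta)<\pi$, this gives $\Im h(z_*)=-p\theta-\theta_p$. With $\chi(y)=1-A(y)\cot A(y)$, we obtain
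$$\frac\Phi Y=1-\theta\cot\theta+\frac{\theta_q\cot\theta_q-\theta_p\cot\theta_p}\beta=\chi(L_*)-\frac{\chi(qL_*)-\chi(pL_*)}\beta.$$
Now $\chi(0+)=0$, and for any $\theta=A(L)$,
$$\chi'(L)=\frac{(\theta-\sin\theta\cos\theta)\cos\theta}{\sin^3\theta}=\int_0^1\frac{2r^2\,dr}{\sqrt{1+(1-r^2)\tan^2\theta}}.$$
So $\chi$ is strictly concave, and $\chi(qL_*)-\chi(pL_*)\le\chi(\beta L_*)<\beta\chi(L_*)$. $\square$

## 4. Powers of the auxiliary functions and the class $\mathcal C$

We need estimates of $\phi_v$ that do not deteriorate at either end of the interval $1<\beta<2$. In this section, $C,C_1,C_2$ denote positive absolute constants. Put
$$V=\beta v,\qquad w=-xh'(x)=p+V,\qquad\sigma^2=x^2h''(x)=p+V^2-\varepsilon V,\qquad\nu=p+V^2\le5.$$
By Lemma 1, $\varepsilon V\le\sqrt{7/2}\,\sqrt p\,V\le\sqrt{7/8}\,\nu$. Therefore
$$\nu/16\le\sigma^2\le\nu. \tag{4.1}$$

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $C_2$ such that the following hold, with $\delta=1/(64C_1)$:*

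(i) *$|\log\phi_v(s)+iws+\sigma^2s^2/2|\le C_1\nu|s|^3$ for $|s|\le1/10$;*

(ii) *for each $v\in\,]0,1[$, there is $\theta'\in[0,\pi/2]$ such that*
$$|\phi_v(\tan\theta)|\le\exp\big(-\nu(\theta-\theta')^2/C_2\big),\qquad\arctan\delta\le\theta<\pi/2.$$

**Proof.** (i) Let $d(s)=(1+is)^\beta-1$. On the complex disc $|s|\le1/5$ we have $|d|\le1/2$ and $|d-i\beta s|\le C\varepsilon$. Hence
$$\log\phi_v(s)+iws=-p[\log(1+is)-is]-[\log(1+vd)-vd]-v[d-i\beta s]$$
is holomorphic there and is $O(p+v^2+v\varepsilon)=O(\nu)$, with absolute constants. Its Taylor series begins with $-\sigma^2s^2/2$, so Cauchy's estimates give (i).

(ii) Let $\xi=\log\big(vT_q/((1-v)T_p)\big)$, so that
$$|\Delta|=\big(vT_q+(1-v)T_p\big)\tanh(|\xi|/2).$$
For $s\ge\delta$ we have $T_q\ge\delta$ and $T_p^2\ge p\log(1+\delta^2)$. Also $v+(1-v)\sqrt p\ge\max(v,\sqrt p)\ge\sqrt{\nu/5}$. So the first factor is at least $\sqrt\nu/C$.

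In the notation of the proof of Lemma 2, $\partial_rN_r=k'(2rL)\ge1/2$. Hence $d\xi/d\theta=(N_q-N_p)\tan\theta\ge\delta/2$. Moreover, $\xi\to\infty$ as $\theta\to\pi/2$. Let $\theta'$ be the zero of $\xi$ in $[\arctan\delta,\pi/2[$, or the left endpoint if there is none. Then $|\xi|\ge\delta|\theta-\theta'|/2$, and so $\Delta^2\ge\nu(\theta-\theta')^2/C$. By (3.4), $|\phi_v|^{-2}\ge1+\Delta^2$. Since $\nu(\theta-\theta')^2$ is bounded, (ii) follows. $\square$

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $K$ such that*
$$m(\beta)\lambda<c(\beta,\lambda)\le m(\beta)\lambda+K\qquad\text{for all }1<\beta<2,\ \lambda>0. \tag{4.2}$$

**Proof.** Suppose that $c(\beta,\lambda)\le p\lambda$. Then $f^\lambda\in\mathcal C$ by (2.1), so $\phi_{v_*}^\lambda$ is the characteristic function of a probability distribution. Its modulus equals $1$ at $s=\tan\theta_*\ne0$ and is therefore periodic. This is impossible, because $\phi_{v_*}(s)\to0$ as $s\to\infty$. The lower bound follows.

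For the upper bound, let $a=p\lambda+B$ with $B\ge2$. We show that $u>0$ when $B$ exceeds an absolute constant. Fix $t>0$. As $w$ is a bounded, positive, continuous function of $x$, we may choose $x>0$ with $tx=B+\lambda w$. Integrating along $\Re z=x$ gives
$$u(t)=\frac{xe^{tx}g(x)}{2\pi}\int_{-\infty}^\infty I(s)\,ds,\qquad I(s)=(1+is)^{-B}\phi_v(s)^\lambda e^{i(B+\lambda w)s}.$$

Put $M=B+\lambda\nu$ and $M'=B+\lambda\sigma^2$, so that $M/16\le M'\le M$ by (4.1). For $|s|\le\delta$, Lemma 4(i) gives
$$|\log I(s)+M's^2/2|\le C_1M|s|^3\le Ms^2/64.$$
Consequently $|I(s)-e^{-M's^2/2}|\le C_1M|s|^3e^{-Ms^2/64}$, and
$$\Re\int_{-\delta}^\delta I(s)\,ds\ge\frac1{\sqrt M}\int_{-\delta\sqrt M}^{\delta\sqrt M}e^{-r^2/2}\,dr-\frac CM. \tag{4.3}$$
Since $M\ge B$, this is at least $2/\sqrt M$ when $B$ exceeds an absolute constant.

In the remaining integral, we substitute $s=\tan\theta$ and apply Lemma 4(ii):
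$$\int_{|s|\ge\delta}|I(s)|\,ds\le2(1+\delta^2)^{1-B/2}\int_0^{\pi/2}e^{-\lambda\nu(\theta-\theta')^2/C_2}\,d\theta\le\frac{C(1+\delta^2)^{-B/2}}{\sqrt{1+\lambda\nu}}.$$
As $M\le B(1+\lambda\nu)$, this is at most $C\sqrt B\,(1+\delta^2)^{-B/2}/\sqrt M$. It is therefore less than $1/\sqrt M$ when $B$ exceeds an absolute constant. Together with (4.3), this gives $u(t)>0$. $\square$

Since $f_{\alpha,\beta}^\lambda=g_{\alpha\lambda,\beta,\lambda}$, Theorem 1 and (2.1) give the following characterization.

**Corollary 1.** *For $\alpha\ge0$ and $1<\beta<2$, the following are equivalent:*

(i) *$f_{\alpha,\beta}^\lambda\in\mathcal C$ for some $\lambda>0$;*

(ii) *$f_{\alpha,\beta}^\lambda\in\mathcal C$ for all sufficiently large $\lambda$;*

(iii) *$\alpha>m(\beta)$.*

*In that case, $f_{\alpha,\beta}^\lambda\in\mathcal C$ for every $\lambda\ge K/(\alpha-m(\beta))$.*

***Remark 1.*** By (2.2), for $1<\beta<2$ the function $E^\lambda_{\beta,\mu}$ changes sign on the negative axis if $\beta\lambda\le\mu\le(\beta+m(\beta))\lambda$. It is positive there if $\mu\ge(\beta+m(\beta))\lambda+K$.

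## 5. The threshold for large exponents

In this section $\beta$ is fixed, and constants may depend on it. We again write $a=p\lambda+B$. By Lemma 3, the numbers
$$b=\frac1{2L_*}\log\frac{4h''(x_*)}{|h''(z_*)|},\qquad b_2=\frac{\kappa\Phi^2}{2L_*y_*^2},\qquad P=\frac{2\pi}\Phi \tag{5.1}$$
are positive. We first locate the places where $u$ can be negative.

**Lemma 5.** *For every $C_0>0$ there is $R>0$ such that, for all large $\lambda$, we have $u(t)>0$ whenever $|B-b|\le C_0/\lambda$, $t>0$ and $|t-\lambda\tau_*|\ge R$.*

**Proof.** Write $t=\lambda\tau$. By (4.1), $-h'(x)=w/x$ is a decreasing bijection of $]0,\infty[$. Let $x(\tau)$ be the solution of $h'(x)=-\tau$.

First let $\tau$ lie in a small fixed neighborhood of $\tau_*$. The function $H(z)=\tau z+h(z)$ has simple saddle points $x=x(\tau)$, $z=z(\tau)$ and $\bar z$, close to $x_*$, $z_*$ and $\bar z_*$. By Lemma 3, the maximum of $\Re H$ on the vertical line through $x_*$ is attained exactly at the latter three points, and these maxima are non-degenerate. We deform the line slightly so that it passes through the saddle points. The saddle point method ([9], Chapter 4) gives, uniformly,
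$$u(t)=\frac{e^{\lambda H(x)}x^{-B}}{\sqrt{2\pi\lambda h''(x)}}\big(1+O(\lambda^{-1})\big)+2\Re\bigg[\frac{e^{\lambda H(z)}z^{-B}}{\sqrt{2\pi\lambda h''(z)}}\big(1+O(\lambda^{-1})\big)\bigg].$$

Let $D(\tau)=H(x)-\Re H(z)$. Then $D'=x-\Re z$, so $D(\tau_*)=D'(\tau_*)=0$ and $D''(\tau_*)=\kappa$. Hence $D\ge\kappa(\tau-\tau_*)^2/4$ if the neighborhood is small. Put $r=t-\lambda\tau_*$. Since $|z_*|/x_*=e^{L_*}$, the modulus of the second term divided by the first is at most
$$\exp\big(-\lambda D+L_*(b-B)+C|\tau-\tau_*|+C/\lambda\big)\le\exp\frac{-\kappa r^2/4+C|r|+C+L_*C_0}\lambda.$$
This is less than $1$ for $|r|\ge R$, if $R$ is large.

For all other $\tau$, we integrate along $\Re z=x(\tau)$. Then $u(t)$ is a positive multiple of
$$\int_{-\infty}^\infty(1+is)^{-B}\big(\phi_v(s)e^{iws}\big)^\lambda\,ds,$$
where $v$ stays in a compact subset of $[0,1]\setminus\{v_*\}$. For $v$ in this set, including $v=0$ and $v=1$, we have $|\phi_v(s)|<1$ for $s\ne0$. The two terms in the denominator of (3.3) form an angle less than $\beta\pi/2$, so
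$$|\phi_v(s)|\le(1+s^2)^{-p/2}/\cos(\beta\pi/4).$$
Hence the integral over $|s|\ge\delta$ is exponentially small in $\lambda$, uniformly in $v$. By Lemma 4(i), (4.1) and $p\le\nu\le5$, the integral over $|s|\le\delta$ is uniformly asymptotic to $\sqrt{2\pi/(\lambda\sigma^2)}$. Thus $u(t)>0$. $\square$

**Theorem 2.** *Fix $1<\beta<2$. There are real numbers $b_1,\lambda^\circ$, depending on $\beta$, such that as $\lambda\to\infty$,*
$$c(\beta,\lambda)=m(\beta)\lambda+b+\frac{b_1-b_2\operatorname{dist}(\lambda,\lambda^\circ+P\mathbb Z)^2}\lambda+O(\lambda^{-2}). \tag{5.2}$$
*Furthermore, there are points $\lambda_n=\lambda^\circ+(n+\frac12)P+O(1/n)$ such that, for all large $n$, the function $c(\beta,\cdot)$ is real-analytic on $]\lambda_{n-1},\lambda_n[$ and its derivative jumps by $2b_2/n+O(n^{-2})$ at $\lambda_n$. In particular, it has infinitely many corners.*

**Proof.** Put $t=\lambda\tau_*+r$ and $H_*(z)=\tau_*z+h(z)$. The integrand in (2.2) is $e^{\lambda H_*(z)}e^{rz}z^{-B}$. We allow $r,B,\lambda$ to be complex, with $r$, $B$ and $\Im\lambda$ bounded and $\Re\lambda\to\infty$.

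Take for $\Gamma$ a long vertical segment centered at $x_*$, continued by two rays in the directions $e^{\pm i\omega}$. On $\Gamma$, the function $\Re H_*$ is maximal exactly at the saddle points $\zeta=x_*,z_*,\bar z_*$, and it decreases linearly at infinity. The integral is holomorphic in the parameters, and the saddle point $\zeta$ contributes
$$\frac{e^{\lambda H_*(\zeta)}e^{r\zeta}\zeta^{-B}}{\sqrt{2\pi\lambda h''(\zeta)}}\Big(1+\frac{Q_\zeta(r,B)}\lambda+O(\lambda^{-2})\Big).$$
The first correction is a linear combination of the amplitude $e^{rz}z^{-B}$ and its first two derivatives at $\zeta$, the second derivative having coefficient $-1/(2h''(\zeta))$. So $Q_\zeta$ is a quadratic polynomial in which $r^2$ has that coefficient.

Let $U=\sqrt{2\pi\lambda h''(x_*)}\,e^{-tx_*}u(t)/g(x_*)$. Since $H_*(z_*)=H_*(x_*)+i\Phi$, we obtain, uniformly,
$$U=1+\frac{Q_{x_*}}\lambda+\frac{e^{L_*(b-B)}}2\Big[e^{i\Theta}\Big(1+\frac{Q_{z_*}}\lambda\Big)+e^{-i\Theta}\Big(1+\frac{Q_{\bar z_*}}\lambda\Big)\Big]+O(\lambda^{-2}), \tag{5.3}$$
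where $\Theta=\lambda\Phi+y_*r-B\theta_*-\frac12\arg h''(z_*)$.

We first find the value of $B$ at which a given local minimum of $U$ touches zero. Let $r_n(\lambda)$ be the value of $r$ for which $\Theta=(2n+1)\pi$ when $B=b$. It equals $\Phi(nP-\lambda)/y_*$ plus a constant. Let $\lambda$ lie in a disc of arbitrary fixed radius around $nP$, and put $r=r_n(\lambda)+\xi$ and $B=b+\eta$. For bounded $\xi,\eta$, formula (5.3) gives
$$U=1-e^{-L_*\eta}\cos(y_*\xi-\theta_*\eta)+O(1/n). \tag{5.4}$$
By Cauchy's estimates, this relation may be differentiated.

For the main term, the origin solves $U=\partial_\xi U=0$, and the Jacobian with respect to $(\eta,\xi)$ is $L_*y_*^2\ne0$. For large $n$, the system $U=\partial_\xi U=0$ therefore has a unique solution $(\xi_n(\lambda),\eta_n(\lambda))$ near the origin. This solution is $O(1/n)$, holomorphic in $\lambda$, and real for real $\lambda$. Substituting it in (5.3) gives
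$$L_*\eta_n=-\frac1\lambda\Big(Q_{x_*}-\frac{Q_{z_*}+Q_{\bar z_*}}2\Big)(r_n,b)+O(\lambda^{-2}).$$
The bracket is a real quadratic polynomial in $r_n$ with leading coefficient $\kappa/2$. Completing the square, we find real constants $b_1,\lambda^\circ$ such that
$$\lambda\eta_n(\lambda)=b_1-b_2(\lambda-\lambda^\circ-nP)^2+O(1/n). \tag{5.5}$$
This relation may also be differentiated in $\lambda$.

Now take real parameters with $|\xi|,|\eta|\le\delta'$, where $\delta'$ is small and fixed. By (5.4), $U$ is strictly convex in $\xi$ and strictly increasing in $\eta$. Hence
$$U\ge0\text{ for all }|\xi|\le\delta'\iff\eta\ge\eta_n(\lambda). \tag{5.6}$$

Let $\lambda\in J_n=[\lambda^\circ+nP,\lambda^\circ+(n+1)P]$ and $\eta^+=\max(\eta_n,\eta_{n+1})$. We claim that, for large $n$,
$$c(\beta,\lambda)=p\lambda+b+\eta^+(\lambda). \tag{5.7}$$
By (5.6), $u$ takes negative values when $B$ is slightly less than $b+\eta^+$. Now let $B=b+\eta^+$. As $\eta^+=O(1/\lambda)$, Lemma 5 gives $u>0$ for $|r|\ge R$. For $|r|\le R$, formula (5.3) gives $U=1+\cos\Theta+O(1/\lambda)$, which is positive unless $r$ is within $\delta'$ of some $r_j(\lambda)$. For such $j$, the difference $j-n$ is bounded, and (5.5) shows that $\eta_j\le\eta^+$. So $u\ge0$ there by (5.6). This proves (5.7), and (5.2) follows from (5.5).

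Finally, on $J_n$ we have
$$\lambda(\eta_{n+1}-\eta_n)=2b_2P\big(\lambda-\lambda^\circ-(n+\tfrac12)P\big)+O(1/n),$$
and the derivative of this function is $2b_2P+O(1/n)$. It therefore has exactly one zero $\lambda_n$ in $J_n$, and there $\eta_{n+1}'-\eta_n'=2b_2/n+O(n^{-2})$. By (5.7), $c(\beta,\lambda)=p\lambda+b+\eta_n(\lambda)$ on $[\lambda_{n-1},\lambda_n]$, which completes the proof. $\square$

**Corollary 2.** *Fix $1<\beta<2$. There is $C>0$ such that, when $d=\alpha-m(\beta)>0$ is small, $f_{\alpha,\beta}^\lambda$ belongs to $\mathcal C$ for all $\lambda\ge b/d+C$ and for no $\lambda\in\,]0,b/d-C[$.*

**Proof.** By (5.2), there are $C',\Lambda$ such that $|c(\beta,\lambda)-p\lambda-b|\le C'/\lambda\le b/2$ for $\lambda\ge\Lambda$. If $\lambda\ge b/d+C'/b$ and $d$ is small, then $\lambda\ge\Lambda$ and $d\lambda\ge b+C'/\lambda$. Hence $f_{\alpha,\beta}^\lambda\in\mathcal C$.

Conversely, let $f_{\alpha,\beta}^\lambda\in\mathcal C$ with $\lambda\ge\Lambda$. Then $d\lambda\ge b/2$, and so $d\lambda\ge b-C'/\lambda\ge b-2C'd/b$. For small $d$, this excludes $[\Lambda,2\Lambda]$. Exponents below $\Lambda$ are then also excluded, since each has an integer multiple in $[\Lambda,2\Lambda]$. $\square$

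## 6. Comparison with the function $l$ and some conclusions

The bound $c(\beta,\lambda)\le\lambda l(\beta)$ of [2] is never attained for $1<\beta<2$. For a fixed exponent, however, it cannot be improved by a factor independent of $\beta$.

**Theorem 3.** *Let $\lambda>0$. Then $c(\beta,\lambda)<\lambda l(\beta)$ for $1<\beta<2$. In particular, $m(\beta)<c(\beta)<l(\beta)$. As $\beta\downarrow1$ with $\lambda$ fixed,*
$$\frac{c(\beta,\lambda)}\lambda\sim l(\beta)\sim\frac{\beta-1}{\log(1/(\beta-1))}. \tag{6.1}$$

**Proof.** Let $a=\lambda l(\beta)$. By (2.3), the continuous function $k=l(\beta)+\beta-\beta\psi_\beta$ is non-negative, and $k(0)>0$. Inverting $-g'=-\lambda g\,(\log f_{l(\beta),\beta})'$ gives $tu(t)=\lambda(k*u)(t)$. As $u>0$ near $0$, the right-hand side would be positive at a first zero of $u$. So $u>0$ on $]0,\infty[$.

The substitution $z\mapsto z/t$ in (2.2) and dominated convergence give $t^{1-a}u(t)\to1/\Gamma(a)$ as $t\to\infty$, locally uniformly in $a>0$. Also, $E^\lambda_{\beta,\mu}(-t^\beta)$ is continuous in $\mu>0$, $t\ge0$, and positive at $t=0$. So $u$ remains positive when $a$ is slightly decreased. This proves the strict inequality, and $m(\beta)<c(\beta)$ is part of Theorem 1.

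For (6.1), put $\Lambda=\log(1/\varepsilon)$ and fix $0<\delta<1$. For small $\varepsilon$, we may deform $\Gamma$ into the two sides of $[-\delta,0]$ and the rays $-\delta+re^{\pm3\pi i/4}$, $r\ge0$. On these rays, $|1+z^\beta|$ is bounded below uniformly in $\beta$.

We apply this first, with $\delta=1/2$, to the Laplace transform of $\psi_\beta(t)-1+e^{-t}$, namely
$$F(z)=\frac1{1+z}-\frac{z^\varepsilon}{1+z^\beta}=\frac{1-z^\varepsilon}{(1+z)(1+z^\beta)}.$$
On the rays, $F=O(\varepsilon)$. On the segment,
$$\Im F(se^{-i\pi})=\frac{s^\varepsilon\sin\pi\varepsilon}{|1-s^\beta e^{-i\pi\varepsilon}|^2}\le\frac{\pi\varepsilon}{(1-s)^2}.$$
Hence, for $t\ge1$,
$$\psi_\beta(t)-1\le-e^{-t}+\varepsilon\int_0^{1/2}\frac{e^{-ts}\,ds}{(1-s)^2}+O(\varepsilon e^{-t/2})\le-e^{-t}+\frac\varepsilon t+\frac{C\varepsilon}{t^2}.$$
For small $\varepsilon$ we also have $\psi_\beta<1$ on $[0,1]$. So $\psi_\beta(t)>1$ forces $t\ge\Lambda-\log(1+C)$, and (2.3) gives $l(\beta)\le(1+o(1))\varepsilon/\Lambda$.

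Next let $\delta$ be arbitrary and take $a=c(\beta,\lambda)$, which we now know to be $O(\varepsilon)$. For $t\ge1$,
$$0\le u(t)=\frac1\pi\int_0^\delta e^{-ts}s^{-a}\,\Im\big[e^{i\pi a}(1-s^\beta e^{-i\pi\varepsilon})^{-\lambda}\big]\,ds+O(e^{-\delta t}).$$
By the binomial series, $(1-s^\beta e^{-i\pi\varepsilon})^{-\lambda}$ has real part $1+O(s)$ and imaginary part $-\lambda s^\beta\sin(\pi\varepsilon)(1+O(s))$. Choose $t=\Lambda/\delta^2$. Then $t\to\infty$, while $t^a$ and $t^\varepsilon$ tend to $1$. Therefore
$$0\le(1+o(1))\frac at-(1+o(1))\frac{\lambda\varepsilon}{t^2}+O(\varepsilon^{1/\delta}).$$
Thus $a\ge(\delta^2-o(1))\lambda\varepsilon/\Lambda$. Since $a\le\lambda l(\beta)$ and $\delta<1$ is arbitrary, (6.1) follows. $\square$

For comparison, the estimates of Popov and Sedletskii [10], as stated in [14], Theorem 4.4, read $\exp(-\pi\cot(\pi(1-1/\beta)))<c(\beta)<\beta/3$ for $1<\beta<3/2$.

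The condition $\alpha\ge l(\beta)$ of [2] can thus be weakened to $\alpha>m(\beta)$ by passing to high powers, and no further. Near $\beta=1$, no fixed power improves on it to first order. High powers nevertheless reach values of $\alpha$ of the smaller order $(\beta-1)^2$, by Lemma 1.

The lower bound also applies to the Dagum family itself. By [2], Theorem 9, $\rho(\beta,\gamma)\in\mathcal C$ if and only if $\beta\gamma\le1$ and $g_{1-\beta\gamma,\beta,1+\gamma}\in\mathcal C$. For $1<\beta<2$ and $\gamma>0$, we therefore have
$$\gamma\le\frac{1-l(\beta)}{\beta+l(\beta)}\quad\Longrightarrow\quad\rho(\beta,\gamma)\in\mathcal C\quad\Longrightarrow\quad\gamma<\frac{1-m(\beta)}{\beta+m(\beta)}.$$
The first implication is from [2], and the second follows from Theorem 1.

Two questions are not settled here. One is the best value of $K$. The other is whether $c(\beta,\lambda)/\lambda$ decreases with $\lambda$, that is, whether every power of $f_{\alpha,\beta}$ above a completely monotonic one is again completely monotonic.
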